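# Existence and Global Computation of Wasserstein Singular Vectors with Nonlinear Spectral Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein singular vectors are a metric on the samples and a metric on the features of a dataset, each proportional to the optimal transport distance induced by the other. Existence has been known only with a regularization term, and uniqueness together with convergence of the power iteration only when this term is large. We show that every positive regularization gives exactly one solution, which the power iteration reaches at an explicit linear rate. We then answer the existence question without regularization, posed by Huizing, Cantini and Peyré. For almost every data matrix with a given support and no repeated histograms, a solution exists if and only if the support is connected or a perfect matching. A shifted power iteration then finds one at a linear rate. Exact examples show that existence can fail for special positive matrices, and that for general families of histograms the unshifted iteration can cycle on an open set of data.

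## 1 Introduction

Optimal transport is a standard way to compare histograms such as documents, images or gene expression profiles. It requires a ground metric between the features, which can be learned when labels are available [5]. For unlabeled data, Huizing, Cantini and Peyré [10] ask that the metric on the samples be the transport distance induced by the metric on the features, and conversely. This is a nonlinear singular vector problem, and they solve it by power iteration.

The theory of this method depends on a regularization parameter $\tau$. Solutions exist for $\tau>0$ [10, Theorem 2.3]. Existence for $\tau=0$ is stated in [10] as an open problem, to which the classical nonlinear Perron–Frobenius theorems do not apply. Uniqueness and linear convergence are proved for sufficiently large $\tau$ [10, Proposition 2.6]. For small $\tau$ there is numerical evidence and an a posteriori test of uniqueness. Auffenberg et al. [1] extend the regularized theory to Sinkhorn divergences and other algorithms, with convergence under conditions on Lipschitz constants. Düsterwald et al. [6] study a tree approximation of the problem.

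We remove the condition that $\tau$ be large and then pass to $\tau=0$. Our starting point is the method by which Gautier, Nguyen and Hein [8] train nonnegative polynomial networks to global optimality. They measure each block of positive variables in a logarithmic metric and collect the blockwise Lipschitz constants in a small nonnegative matrix. Weighting the blocks by its Perron vector gives a contraction whenever its spectral radius is below one. For our problem the degrees of homogeneity, used in the general theory of [9], give spectral radius exactly one. However, the regularizer points in a fixed direction, and this makes the spectral radius smaller than one in the projective version of the metric, for every $\tau>0$. The regularized solutions therefore form a curve, which we follow to $\tau=0$. Other known techniques are credited where they are used.

## 2 Main result

Let $m,n\ge2$ and $[m]=\{1,\dots,m\}$. The data are probability vectors $a_1,\dots,a_n\in\mathbb R^m$ (the samples) and $b_1,\dots,b_m\in\mathbb R^n$ (the features), which form the rows of $A$ and $B$. Throughout, the $a_i$ are pairwise distinct, and so are the $b_k$. This is necessary, since equal histograms are at distance zero. In the main application the data are *generated by* a matrix $X\in\mathbb R_+^{n\times m}$ without zero rows or columns: the $a_i$ are its normalized rows and the $b_k$ its normalized columns.

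Let $\mathcal C_m$ be the cone of $m\times m$ matrices with zero diagonal and positive off-diagonal entries, and let $\mathcal D_m\subset\mathcal C_m$ be the set of metrics. We write $\|C\|$ for the largest absolute entry, $\Pi(C)=C/\|C\|$ and $\mathcal S_m=\Pi(\mathcal C_m)$. The transport cost $W_C(a,a')$ is the minimum of $\langle P,C\rangle$ over all couplings $P$ of $a$ and $a'$. For a norm $R$ and $\tau\ge0$, set

$$\Phi_A(C)_{ij}=W_C(a_i,a_j)+\tau\|C\|\,R(a_i-a_j),$$

and define $\Phi_B$ in the same way. A pair of Wasserstein singular vectors, or a *solution* for short, is a pair $(C,D)\in\mathcal D_m\times\mathcal D_n$ such that

$$\Phi_B(D)=\lambda C,\qquad \Phi_A(C)=\mu D,\qquad \|C\|=\|D\|=1\tag{1}$$

for some $\lambda,\mu>0$. The power iteration is

$$D_t=\Pi\big(\Phi_A(C_t)\big),\qquad C_{t+1}=\Pi\big(\Phi_B(D_t)\big).\tag{2}$$

We need the total variation distance $\delta(a,a')=\frac12\|a-a'\|_1$ and Hilbert's projective metric

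$$d(C,C')=\max_{k\ne l}\ln\frac{C'_{kl}}{C_{kl}}-\min_{k\ne l}\ln\frac{C'_{kl}}{C_{kl}}.$$

**Theorem 1.** *Let $\tau>0$. Define*

$$\kappa_A=\max_{i\ne j}\frac{\delta(a_i,a_j)}{\delta(a_i,a_j)+\tau R(a_i-a_j)},\qquad L=\begin{pmatrix}0&\kappa_B\\ \kappa_A&0\end{pmatrix},$$

*with $\kappa_B$ defined like $\kappa_A$. The spectral radius $\rho(L)=\sqrt{\kappa_A\kappa_B}$ is less than one, and (1) has exactly one solution $(C^\tau,D^\tau)$. For every $C_0\in\mathcal S_m$ and $t\ge0$, iteration (2) satisfies*

$$\max\big\{\|C_t-C^\tau\|,\|D_t-D^\tau\|\big\}\le\rho(L)^{2t}\,d(C_0,C^\tau).$$

For $\tau=0$ we need three definitions. Write $a(K)=\sum_{k\in K}a(k)$.

- A *lumping* is a pair of equivalence relations on $[n]$ and $[m]$, each with at least two classes and not both equality, with the following property. We have $i\sim j$ exactly when $a_i(K)=a_j(K)$ for all classes $K\subset[m]$, and $k\sim l$ exactly when $b_k(I)=b_l(I)$ for all classes $I\subset[n]$.
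- The *support* of $X$ is the bipartite graph joining sample $i$ to feature $k$ when $X_{ik}>0$.
- $X$ is *generic* if, for $i\ne j$ and $K\subset[m]$, the equality $a_i(K)=a_j(K)$ holds only when this mass is $0$ or $1$, and likewise for the $b_k$.

**Theorem 2.** *As $\tau\downarrow0$, the pair $(C^\tau,D^\tau)$ converges to a pair of pseudometrics $(C^0,D^0)$ satisfying (1) with $\tau=0$. Moreover, the following holds for $\tau=0$.*

1. *A solution exists if and only if $C^0$ and $D^0$ are metrics. This is the case whenever the data have no lumping.*
2. *Lebesgue-almost every $X$ with a given support is generic. For data generated by a generic $X$, a solution exists if and only if the support is connected or a perfect matching.*
3. *If a solution exists, then for every $\sigma>0$ and $C_0\in\mathcal D_m$ the shifted iteration*
$$C_{t+1}=\Pi\big(\sigma C_t+\Phi_B(\Phi_A(C_t))\big),\qquad D_t=\Pi\big(\Phi_A(C_t)\big)\tag{3}$$
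*converges to a solution, with error $O(q^t)$ for some $q<1$.*

The next result shows that Theorem 1 itself does not extend to $\tau=0$.

**Theorem 3.** *Let $\tau=0$.*

1. *There are $4\times4$ matrices $X$ with positive entries for which no solution exists, and others for which there are infinitely many.*
2. *There is a nonempty open set of $5\times5$ stochastic matrices $A$ such that the data $(A,A)$ have infinitely many solutions.*
3. *There is a nonempty open set of pairs $(A,B)$ of $5\times5$ stochastic matrices for which a solution exists, but (2) fails to converge from a nonempty open set of initial metrics.*

**Dependence of $\rho(L)$ on the regularization:** For $R=\|\cdot\|_1$ we get $\rho(L)=1/(1+2\tau)$, whatever the data and their dimensions. Section 5 shows that this rate is attained. For any other norm, $\rho(L)$ is computed from the data without solving a transport problem.

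**What remains open:** The data in parts 2 and 3 of Theorem 3 are general families of histograms, as allowed in [10]. For data generated by a single generic $X$ with connected support, we do not decide whether the unregularized solution is unique, or whether the shift can be dropped. Section 4.1 proves uniqueness for an open class of such matrices. The rate $q$ in Theorem 2 is not explicit.

**Proof strategy:** In Section 3 we show that $L$ bounds the blockwise Lipschitz constants in the metric $d$, which gives Theorem 1. The same estimate proves convergence of the stochastic iteration of [10] for all $\tau>0$. In Section 4 we let $\tau$ tend to zero. The triangle inequality forces the zeros of the limit to form equivalence relations, and (1) forces these relations to be a lumping. Section 5 proves Theorem 3.

## 3 From singular vectors to fixed point theory

We first collect standard facts. "Homogeneous" always means positively homogeneous of degree one.

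**Lemma 1.** *The function $C\mapsto W_C(a,a')$ is a minimum of finitely many linear forms with nonnegative coefficients. In particular it is order-preserving, homogeneous and Lipschitz. For $C\in\mathcal C_m$,*

$$\delta(a,a')\min_{k\ne l}C_{kl}\le W_C(a,a')\le\delta(a,a')\,\|C\|.\tag{4}$$

*For every $\tau\ge0$, the map $\Phi_A$ sends $\mathcal C_m$ to $\mathcal C_n$ and $\mathcal D_m$ to $\mathcal D_n$.*

*Proof.* The couplings form a polytope, and the minimum is attained at a vertex. The smallest off-diagonal mass of a coupling is $\delta(a,a')$, which gives (4). For $C\in\mathcal D_m$, Kantorovich–Rubinstein duality [17, Theorem 1.14] states that

$$W_C(a,a')=\max\{\langle f,a-a'\rangle:\ |f_k-f_l|\le C_{kl}\ \text{for all }k,l\}.\tag{5}$$

Hence $W_C$ is symmetric and satisfies the triangle inequality. ∎

We use the Banach fixed point theorem in the following form. A map of a nonempty complete metric space into itself with Lipschitz constant less than one has a unique fixed point. This point lies in every nonempty closed invariant subset.

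**Lemma 2.** *The space $(\mathcal S_m,d)$ is a complete metric space, and $\|C-C'\|\le d(C,C')$ on it.*

*Proof.* Take logarithms of the off-diagonal entries. For $C,C'\in\mathcal S_m$, the largest entry of $\ln C'-\ln C$ is nonnegative and the smallest is nonpositive. Therefore

$$\|\ln C'-\ln C\|\le d(C,C')\le2\|\ln C'-\ln C\|.\tag{6}$$

The image of $\mathcal S_m$ under the logarithm is the closed set of vectors with largest entry zero, which proves completeness. The last claim holds because the exponential is 1-Lipschitz on $(-\infty,0]$. ∎

The next lemma provides the entries of $L$. It is a nonlinear form of Doeblin's argument for Markov kernels with a common component. The metric $d$ is defined for positive vectors by the same formula as above.

**Lemma 3.** *Let $F(x)=F_0(x)+\nu(x)r$, where $F_0:\mathbb R^p_{++}\to\mathbb R^{p'}_{++}$ and $\nu:\mathbb R^p_{++}\to\mathbb R_{++}$ are order-preserving and homogeneous, and $r\in\mathbb R^{p'}_+$ is fixed. Suppose that $F_0(x)\le\kappa F(x)$ for all $x$, with $\kappa\le1$. Then*

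$$e^{d(F(x),F(y))}-1\le\kappa\big(e^{d(x,y)}-1\big)\qquad\text{and}\qquad d(F(x),F(y))\le\kappa\,d(x,y).\tag{7}$$

*Proof.* Choose $\alpha,\beta$ with $\alpha x\le y\le\beta x$ and $\beta/\alpha=e^{d(x,y)}$. Then $c=\nu(y)/\nu(x)$ lies in $[\alpha,\beta]$, and

$$F(y)=cF(x)+F_0(y)-cF_0(x).$$

Since $\alpha F_0(x)\le F_0(y)\le\beta F_0(x)$, we obtain

$$[c-\kappa(c-\alpha)]\,F(x)\le F(y)\le[c+\kappa(\beta-c)]\,F(x).$$

The two brackets differ by $\kappa(\beta-\alpha)$, and the left one is at least $\alpha$. This proves the first inequality.

Apply it to consecutive points $x^{1-j/N}y^{j/N}$, $0\le j\le N$, with componentwise powers. These points are $d(x,y)/N$ apart, so

$$d(F(x),F(y))\le N\kappa\big(e^{d(x,y)/N}-1\big).$$

Letting $N\to\infty$ gives the second inequality. ∎

We apply the lemma with $F_0(C)_{ij}=W_C(a_i,a_j)$, $\nu(C)=\|C\|$ and $r_{ij}=\tau R(a_i-a_j)$. By (4), the estimates (7) hold for $\Phi_A$ with $\kappa=\kappa_A$, and likewise for $\Phi_B$. For $\tau=0$ they hold with $\kappa=1$, so the unregularized maps are nonexpansive.

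*Proof of Theorem 1.* On $\mathcal S_m\times\mathcal S_n$ consider the map

$$G(C,D)=\big(\Pi(\Phi_B(D)),\ \Pi(\Phi_A(C))\big).$$

The solutions are exactly the fixed points of $G$ that are pairs of metrics. Following [8], we weight the blocks by the Perron vector $\gamma=(\sqrt{\kappa_A},\sqrt{\kappa_B})$ of $L^T$ and set

$$d_\gamma\big((C,D),(C',D')\big)=\gamma_1d(C,C')+\gamma_2d(D,D').$$

This metric is complete by Lemma 2. Normalization does not change $d$, so

$$d_\gamma\big(G(C,D),G(C',D')\big)\le\gamma_1\kappa_B\,d(D,D')+\gamma_2\kappa_A\,d(C,C')=\rho(L)\,d_\gamma\big((C,D),(C',D')\big).$$

Since $\kappa_A,\kappa_B<1$, the map $G$ has a unique fixed point. The pairs of metrics form a nonempty closed subset, which is invariant by Lemma 1. Hence the fixed point is a solution. Finally,

$$d(D_t,D^\tau)\le\kappa_A\,d(C_t,C^\tau),\qquad d(C_{t+1},C^\tau)\le\kappa_B\,d(D_t,D^\tau),$$

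and Lemma 2 gives the stated bound. ∎

### 3.1 Stochastic power iterations

For large datasets, [10] updates one random entry of each matrix per step:

$$\begin{aligned}D_{t+1}&=\Pi\big(D_t+\alpha_t\,\Xi_t\circ(\Phi_A(C_t)/\tilde\mu-D_t)\big),\\ C_{t+1}&=\Pi\big(C_t+\alpha_t\,\Xi'_t\circ(\Phi_B(D_t)/\tilde\lambda-C_t)\big).\end{aligned}$$

Here $\circ$ is the entrywise product. Each of $\Xi_t,\Xi'_t$ is the indicator matrix of a uniformly random position, drawn independently over time. Convergence is proved in [10] for large $\tau$ and restricted scaling factors $\tilde\lambda,\tilde\mu$. It is observed numerically without these restrictions.

**Theorem 4.** *Let $\tau,\tilde\lambda,\tilde\mu>0$ be arbitrary. Let $\alpha_t\in(0,1]$ be deterministic, with $\sum_t\alpha_t=\infty$ and $\alpha_t\ln t\to0$. From any starting point in $\mathcal S_m\times\mathcal S_n$, we have $(C_t,D_t)\to(C^\tau,D^\tau)$ almost surely.*

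*Proof.* We use the windowing argument of stochastic approximation [2]. Fix a small $\eta>0$. All constants below are independent of $\eta$. Discard finitely many steps so that $\alpha_t\le\eta$. Cut the remaining time into consecutive windows with total step size $s=\sum\alpha_t\in[\eta,2\eta]$.

By Hoeffding's inequality, a given entry of $\sum\alpha_t\Xi_t$ differs from $s/n^2$ by more than $\eta^2$ with probability at most $2\exp(-\eta^3/\max\alpha_t)$. For a window starting at a sufficiently large time $t_0$, this is at most $2t_0^{-2}$. By the Borel–Cantelli lemma, almost surely such deviations occur in only finitely many windows. The same holds for $\Xi'_t$, with $s/m^2$.

Consider a later window, leading from $(C,D)$ to $(C^+,D^+)$. The maps $\Phi_A,\Phi_B$ are bounded and Lipschitz on matrices of norm one, and each normalizing factor is $1+O(\alpha_t)$. Thus the iterates move by $O(\eta)$ within the window, and

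$$D^+=\Pi\big(\hat D+O(\eta^2)\big),\qquad \hat D=\Big(1-\frac s{n^2}\Big)D+\frac{s}{n^2\tilde\mu}\Phi_A(C).\tag{8}$$

The off-diagonal entries of $\Phi_A(C)$ are at least $\tau\min_{i\ne j}R(a_i-a_j)>0$. For small $\eta$, the smallest off-diagonal entries therefore satisfy

$$\min D^+\ge(1-c_1\eta)\min D+c_2\eta$$

with constants $c_1,c_2>0$. Eventually $\min D\ge c_2/(2c_1)$ at the start of every window. A similar bound holds for $C$.

Put $\omega(D)=e^{d(D,D^\tau)}-1$, define $\omega(C)$ likewise, and let $\Omega=\max\{\omega(C),\omega(D)\}$. If the smallest entrywise ratios of $D'$ and $D''$ to $D^\tau$ are $p'$ and $p''$, then

$$\omega(D'+D'')\le\frac{p'\omega(D')+p''\omega(D'')}{p'+p''}.\tag{9}$$

For the two summands of $\hat D$, we have $p'\le1$, while $p''$ is at least a positive constant times $\eta$. By (7), $\omega(\Phi_A(C))\le\kappa_A\Omega$. Hence $\omega(\hat D)\le(1-c_3\eta)\Omega$ with $c_3>0$.

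The entries are bounded below independently of $\eta$, so the error in (8) changes $\omega$ by $O(\eta^2)$. Treating $C$ in the same way and decreasing $c_3$ if needed, we get

$$\Omega^+\le(1-c_3\eta)\Omega+O(\eta^2).$$

Thus $\limsup\Omega=O(\eta)$ along the windows. By Lemma 2 and the bound on movement within a window, almost surely

$$\limsup_t\big(\|C_t-C^\tau\|+\|D_t-D^\tau\|\big)=O(\eta).$$

Let $\eta\to0$ along a sequence. ∎

## 4 Application to the unregularized problem

From now on $\Phi_A$ and $\Phi_B$ denote the maps with $\tau=0$, and $T=\Phi_B\circ\Phi_A$. Theorem 2 follows from Lemmas 4 to 7.

The next lemma passes to the limit by the semialgebraic argument that Bewley and Kohlberg [3] used for discounted games. The link between zeros of a transport pseudometric and lumpings is familiar from bisimulation metrics [7].

**Lemma 4.** *The limit $(C^0,D^0)$ exists and satisfies (1) with $\tau=0$ and $\lambda,\mu>0$. Either both matrices are metrics, or their zeros define a lumping. If any solution exists for $\tau=0$, then both are metrics.*

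*Proof.* By Lemma 1, the set of triples $(\tau,C,D)$ such that $\tau>0$ and $(C,D)$ is a solution is semialgebraic. The numbers $R(a_i-a_j)$ and $R(b_k-b_l)$ enter only as constants. By Theorem 1 this set is the graph of a bounded function of $\tau$. A real semialgebraic function on $(0,\infty)$ is monotone on some interval $(0,\tau_0)$ [16, Chapter 3]. So the limit exists, and it is a pair of pseudometrics of norm one.

The singular values $\lambda_\tau,\mu_\tau$ are the norms of the left sides in (1). Hence they converge, and the equations pass to the limit. Let $\delta_A=\min_{i\ne j}\delta(a_i,a_j)$, and define $\delta_B$ likewise. By (4), the smallest off-diagonal entries satisfy

$$\mu_\tau\min D^\tau\ge\delta_A\min C^\tau,\qquad\lambda_\tau\min C^\tau\ge\delta_B\min D^\tau.$$

Thus $\lambda_\tau\mu_\tau\ge\delta_A\delta_B>0$, and both limiting singular values are positive.

Define $i\sim j$ by $D^0_{ij}=0$ and $k\sim l$ by $C^0_{kl}=0$. These are equivalence relations by the triangle inequality. Each has at least two classes because the norms are one. By (1), $i\sim j$ holds exactly when some coupling of $a_i$ and $a_j$ moves mass only within classes. This means that $a_i(K)=a_j(K)$ for every class $K$. The same holds for the features. So the relations form a lumping unless both are equality.

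Finally, let $(C^*,D^*)$ be a solution for $\tau=0$. Put $R_A=(R(a_i-a_j))_{ij}$, define $R_B$ likewise, and let

$$r=\max\{d(R_A,D^*),\,d(R_B,C^*)\}.$$

Closed balls of $d$ are stable under positive scaling and, by the computation in (9), under addition. If $d(C,C^*)\le r$, then $d(\Phi_A(C),D^*)\le r$ by nonexpansiveness. Consequently

$$d\big(\Phi_A(C)+\tau\|C\|R_A,\ D^*\big)\le r\qquad\text{for all }\tau>0.$$

The same holds with the roles exchanged. The product of the two balls is therefore invariant under the regularized map $G$, so it contains $(C^\tau,D^\tau)$. By (6), $C^0\ge e^{-r}C^*$ and $D^0\ge e^{-r}D^*$. ∎

**Lemma 5.** *Almost every $X$ with a given support is generic. Data generated by a generic $X$ with connected support have no lumping.*

*Proof.* Fix $i\ne j$ and $K\subset[m]$. The masses $a_i(K)$ and $a_j(K)$ are rational functions of disjoint sets of nonzero entries of $X$. They agree identically only if both are constant. The function $a_i(K)$ is constant only if $K$ contains all neighbors of $i$ or none, and then its value is $1$ or $0$. In every other case, $a_i(K)=a_j(K)$ holds on a null set. There are finitely many such conditions for rows and columns, which proves the first claim.

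Suppose that a lumping exists. By symmetry we may assume that some class $I$ of samples has at least two elements. The histograms $a_i$, $i\in I$, agree on every class of features. By genericity they are all supported in a single class $K$. They are distinct, so $|K|\ge2$.

In the same way, the histograms $b_k$, $k\in K$, are all supported in a single class of samples. That class is $I$, since an edge joins $I$ to $K$. No edge of the support leaves $I\cup K$, so connectedness gives $I=[n]$. This contradicts the definition of a lumping. ∎

**Lemma 6.** *If the support of $X$ is disconnected, a solution exists if and only if the support is a perfect matching.*

*Proof.* For a perfect matching, $A$ and $B$ are mutually inverse permutation matrices, and every metric gives a solution.

Conversely, let $(C,D)$ be a solution. Let $c_F$ and $c_S$ be the smallest distances between features, respectively samples, in different components. A coupling of two samples from different components moves all mass between components. Hence $\mu c_S\ge c_F$, and likewise $\lambda c_F\ge c_S$. So $\lambda\mu\ge1$. Since (4) gives $\lambda,\mu\le1$, both equal one.

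Suppose that some component is not a single edge. As the histograms are distinct, it has at least two samples and two features. The product coupling gives

$$D_{ij}\le\sum_{k,l}a_i(k)a_j(l)\,C_{kl},\qquad C_{kl}\le\sum_{i,j}b_k(i)b_l(j)\,D_{ij}.$$

The samples and the features of this component therefore have the same diameter $\Delta>0$. Moreover, if two of its vertices on the same side are at distance $\Delta$, then every neighbor of the first is at distance $\Delta$ from every neighbor of the second.

Join such a pair by a path in the support, which has even length. Move both ends inward one step at a time. At the midpoint we obtain a vertex at distance $\Delta$ from itself, a contradiction. ∎

The proof of the next lemma adapts the convergence argument for type-K order-preserving maps of Jiang [11] and the rate argument for piecewise affine maps of Lins [14]. See [12] for background. Li and Münch [13] use a related laziness condition for the discrete Ollivier–Ricci flow.

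**Lemma 7.** *If a solution exists, iteration (3) converges linearly to a solution.*

*Proof.* Let $(C^*,D^*)$ be a solution and $\Lambda=\lambda\mu$. The map

$$Q(x)=\frac{\sigma x+T(x)}{\sigma+\Lambda}$$

is order-preserving and homogeneous, fixes $C^*$ and preserves $\mathcal D_m$. Put $x_t=Q^t(C_0)$, so that $C_t=\Pi(x_t)$ for $t\ge1$. The orbit stays between two positive multiples of $C^*$. In particular it has a limit point $x\in\mathcal D_m$.

*Convergence.* Let $\beta(y)=\max_e Q(y)_e/y_e$, where $e$ ranges over the off-diagonal positions. Applying $Q$ to the inequality $Q(y)\le\beta(y)y$ shows that $\beta(x_t)$ is nonincreasing. Call its limit $\beta$. By continuity, $\beta(Q^j(x))=\beta$ for all $j\ge0$.

If $Q(y)\le\beta y$ and $Q(y)_e<\beta y_e$, then $\sigma>0$ gives

$$(\sigma+\Lambda)Q^2(y)_e=\sigma Q(y)_e+T(Q(y))_e<\beta\big(\sigma y_e+T(y)_e\big)=(\sigma+\Lambda)\beta\,Q(y)_e.$$

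The nonempty finite sets of positions attaining the maximum in $\beta(Q^j(x))$ are thus nested. Some position $e$ belongs to all of them, and $Q^j(x)_e=\beta^jx_e$ for all $j$. These entries are bounded above and away from zero, so $\beta=1$.

The same argument applies to the smallest ratio, and hence $Q(x)=x$. Any inequality $(1-\epsilon)x\le x_t\le(1+\epsilon)x$ with $0<\epsilon<1$ persists at all later times, so $x_t\to x$. Since $T(x)=\Lambda x$, the pair $(\Pi(x),\Pi(\Phi_A(x)))$ is a solution.

*Rate.* By Lemma 1, each coordinate of $Q$ is a minimum of finitely many linear forms with nonnegative coefficients. Keep only the forms that attain the minimum at $x$, and let $Q_0$ be the resulting map on the whole vector space. Then $Q=Q_0$ near $x$.

The map $Q_0$ is order-preserving and homogeneous, and $Q_0(z+cx)=Q_0(z)+cx$ for all real $c$. It is therefore nonexpansive in the norm $|z|=\max_e|z_e|/x_e$. For large $t$, the errors $z_t=x_t-x$ satisfy $z_{t+1}=Q_0(z_t)$ and lie in

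$$\mathcal N=\{z:\ Q_0^j(z)\to0\}.$$

This is an invariant cone, and it is closed by nonexpansiveness. On the compact set $\{z\in\mathcal N:|z|=1\}$, the continuous functions $|Q_0^j(z)|$ decrease to zero. By Dini's theorem they do so uniformly. Hence there is a $j$ with $|Q_0^j(z)|\le|z|/2$ on all of $\mathcal N$. This gives a linear rate for $x_t$. It carries over to $(C_t,D_t)$ because $\Pi$ and $\Phi_A$ are locally Lipschitz. ∎

### 4.1 Uniqueness for ordered data

An a priori condition for uniqueness at $\tau=0$ is also asked for in [10]. We give one under which the solution has a closed form. For $i<n$ and $k<m$, set

$$M_{ik}=a_i([k])-a_{i+1}([k]),\qquad N_{ki}=b_k([i])-b_{k+1}([i]).$$

**Proposition 1.** *If $M$ and $N$ have positive entries, there is exactly one solution for $\tau=0$. Its feature metric is proportional to $|\varphi_k-\varphi_l|$, where the increments $\varphi_{k+1}-\varphi_k$ form the Perron vector of $NM$.*

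*Proof.* Summation by parts gives

$$\langle f,a_{i+1}-a_i\rangle=\sum_kM_{ik}(f_{k+1}-f_k).$$

Let $C$ be a metric and $x_k=C_{k,k+1}$. By (5), $W_C(a_i,a_{i+1})\le(Mx)_i$. Equality holds exactly when the function with increments $x$ is admissible in (5). By the triangle inequality, this means that $C$ is the line metric with increments $x$.

In that case the same function is optimal for all pairs of samples, so $\Phi_A(C)$ is the line metric with increments $Mx$. The analogous statements hold for $B$. Thus the Perron vector of $NM$ gives a solution with $\lambda\mu=\rho(NM)$.

All solutions have the same product $\lambda\mu$, as one sees by applying $T^t$ to inequalities $\alpha C\le C'\le\beta C$. For any solution, put $x_k=C_{k,k+1}$ and $y_i=D_{i,i+1}$. Then

$$\rho(NM)\,x\le\mu Ny\le NMx.$$

Pairing with the positive left Perron vector of $NM$ forces equality in both places. Hence $x$ is the Perron vector and $\mu y=Mx$. So $C$ is a line metric. ∎

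The hypothesis holds if $X$ has positive entries and positive $2\times2$ minors, since increasing likelihood ratios imply stochastic order. In that case $\varphi$ is the first axis of correspondence analysis, whose monotonicity for ordered data is due to Schriever [15].

## 5 Examples

All examples in this section are exact and can be checked by hand.

**The rate in Theorem 1 is attained.** Take $X=I_n$ with $n\ge3$ and $R=\|\cdot\|_1$. Let $E$ be the metric with all distances equal to one. Each regularized half-step sends $C\in\mathcal S_n$ to $(C+2\tau E)/(1+2\tau)$. The error $C-E$ is thus multiplied by exactly $\rho(L)=1/(1+2\tau)$.

**Proof of Theorem 3, part 1.** For $0<\beta\le\alpha<1$, let

$$P_\alpha=\frac12\begin{pmatrix}1+\alpha&1-\alpha\\1-\alpha&1+\alpha\end{pmatrix},\qquad X=P_\alpha\otimes P_\beta.$$

Then $A=B=X$, with rows indexed by $\{0,1\}^2$. Let $E_1$ and $E_2$ indicate disagreement in the first and in the second coordinate. The rows are product measures, so an additive cost is minimized by coupling each coordinate optimally. Hence

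$$\Phi_A(xE_1+yE_2)=\alpha xE_1+\beta yE_2\qquad(x,y>0).$$

If $\alpha=\beta$, every ratio $x/y$ gives a solution. If $\alpha>\beta$, the orbit $T^t(E_1+E_2)$ is unbounded in $d$. By nonexpansiveness it would stay at bounded distance from any solution, so none exists. ∎

**A five-point configuration.** For the remaining parts we construct data whose optimal transport plans use only one of two disjoint sets of pairs, even after perturbation. Consider the following vectors.

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $h$ | 0 | 5 | −5 | −2 | 2 |
| $v$ | 0 | −2 | 2 | −5 | 5 |
| $g$ | 0 | 5 | 5 | −2 | −2 |
| $w$ | −6 | 5 | 5 | −2 | −2 |
| $w'$ | 0 | −1 | 1 | −2 | 2 |

Define two oriented spanning trees

$$H=(1\to2,\ 1\to3,\ 4\to2,\ 5\to3),\qquad V=(4\to1,\ 1\to5,\ 2\to5,\ 4\to3),$$

and let $u_0=(5,5,7,7)$. Along $H$, the absolute increments of $h$ are $u_0$ and those of $v$ are $(2,2,3,3)$. Along $V$ the roles are reversed.

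For $x,y\in\mathbb R^4_{++}$, let $C(x,y)\in\mathcal C_5$ be the symmetric matrix with entries $x$ on $H$ and $y$ on $V$, and with

$$C_{23}=x_1+x_2,\qquad C_{45}=y_1+y_2.$$

A vector $\zeta\in\mathbb R^5$ with sum zero is the net inflow of a unique flow on each tree. These flows are

$$J_H(\zeta)=(\zeta_2+\zeta_4,\ \zeta_3+\zeta_5,\ -\zeta_4,\ -\zeta_5),\qquad J_V(\zeta)=(-\zeta_3-\zeta_4,\ \zeta_2+\zeta_5,\ -\zeta_2,\ \zeta_3).$$

**Lemma 8.** *There is an open cone $U\subset\mathbb R^8_{++}$, containing $(u_0,\theta u_0)$ for all $1<\theta<7/3$, with the following properties. For $(x,y)\in U$, the matrix $C=C(x,y)$ is a metric. For histograms $a,a'$ and $\zeta=a-a'$,*

$$W_C(a,a')=\langle J_H(\zeta),x\rangle\ \text{ if }J_H(\zeta)\ge0,\qquad W_C(a,a')=\langle J_V(\zeta),y\rangle\ \text{ if }J_V(\zeta)\ge0.$$

*Proof.* For $1<\theta<7/3$ we have

$$C(u_0,\theta u_0)_{kl}=\max\{|h_k-h_l|,\ \theta|v_k-v_l|\}.$$

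The first term is strictly larger on $H\cup\{23\}$, and the second on $V\cup\{45\}$. A triangle inequality can therefore be tight only if all three pairs lie in one of these two sets. This leaves $C_{23}=C_{12}+C_{13}$ and $C_{45}=C_{14}+C_{15}$, which hold for all $(x,y)$. So $C(x,y)$ is a metric near $(u_0,\theta u_0)$.

For any $f$, the number $\langle f,\zeta\rangle$ is the inner product of $J_H(\zeta)$ with the increments of $f$ along $H$. By (5), the first formula follows once the function with increments $x$ along $H$ is admissible. At $(u_0,\theta u_0)$ this function is $g$. Its constraints outside $H$ are strict:

- $0<10$ on $23$, and $0<10\theta$ on $45$;
- $2<5\theta$ on $14$ and $15$;
- $7<7\theta$ on $25$ and $34$.

For the second formula, the function with increments $y$ along $V$ is $\theta v$ at this point. Its constraint on $45$ is an equality for all $y$. Its other constraints outside $V$ are strict:

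- $2\theta<5$ on $12$ and $13$, and $4\theta<10$ on $23$;
- $3\theta<7$ on $24$ and $35$.

All the strict inequalities persist on an open cone. ∎

**Proof of Theorem 3, parts 2 and 3.** For $\zeta=\xi w+\xi'w'$ we compute

$$J_H(\zeta)=(3\xi-3\xi',\ 3\xi+3\xi',\ 2\xi+2\xi',\ 2\xi-2\xi'),\qquad\langle J_H(\zeta),u_0\rangle=58\xi,$$

$$J_V(\zeta)=(\xi'-3\xi,\ \xi'+3\xi,\ \xi'-5\xi,\ \xi'+5\xi),\qquad\langle J_V(\zeta),u_0\rangle=24\xi'.$$

Up to replacing $\zeta$ by $-\zeta$, we have $J_H(\zeta)>0$ if $|\xi'|<|\xi|$, and $J_V(\zeta)>0$ if $|\xi'|>5|\xi|$. Define the positive histograms

$$a_i=\tfrac15\mathbf 1+10^{-3}\big(v_i\,w+2.2\,h_i\,w'\big),\qquad b_k=\tfrac15\mathbf 1+10^{-3}\big(h_k\,w+2.3\,v_k\,w'\big).$$

Both $2.2$ and $2.3$ lie strictly between $15/7$ and $7/3$. Hence, up to sign, the differences of the $a_i$ have $J_V>0$ along $H$ and $J_H>0$ along $V$. The differences of the $b_k$ have $J_H>0$ along $H$ and $J_V>0$ along $V$. These strict inequalities survive small perturbations of $(A,B)$.

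We also have $a_2-a_1=a_1-a_3$ and $a_5-a_1=a_1-a_4$, and likewise for the $b_k$. After a small perturbation, the two differences in each of these equations still lie in a common cone on which the transport cost is linear. So the images of $C(x,y)$ again satisfy the two additive relations defining this form.

Identify $C(x,y)$ with $(x,y)$. For all data near $(A,B)$, Lemma 8 now gives

$$\Phi_A(x,y)=(M_1y,\ M_2x),\qquad\Phi_B(x,y)=(N_1x,\ N_2y)\qquad\text{on }U.\tag{10}$$

The four $4\times4$ matrices have positive entries and depend continuously on the data. For the unperturbed data, $u_0$ is an eigenvector of $M_1,M_2,N_1,N_2$, with eigenvalues $0.0528,\ 0.058,\ 0.058,\ 0.0552$. On the rays through $(u_0,\theta u_0)$, the unperturbed maps therefore act by

$$\Phi_A:\ \theta\mapsto\frac{145}{132\,\theta},\qquad\Phi_B:\ \theta\mapsto\frac{138\,\theta}{145}.$$

Let $\Theta=[1.01,1.04]$. Both $\Theta$ and its image under the first map are compact subsets of $(1,7/3)$. So for data near $(A,B)$, vectors $u,u'$ near $u_0$ and $\theta\in\Theta$, both $(u,\theta u')$ and its image under $\Phi_A$ lie in $U$.

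Below, positive eigenvectors are normalized to have the same sum as $u_0$. The Perron vector of a positive matrix depends continuously on the matrix, because its eigenvalue is simple [4]. These vectors are therefore close to $u_0$.

For part 2, let $u$ and $u'$ be the Perron vectors of $M_1M_2$ and $M_2M_1$. The two matrices have the same spectral radius $\Lambda$. By (10),

$$\Phi_A\big(\Phi_A(u,\theta u')\big)=\Lambda\,(u,\theta u')\qquad\text{for all }\theta\in\Theta.$$

Each $\theta$ gives a different solution for the data $(A,A)$.

For part 3, put $Z_1=N_1M_1$ and $Z_2=N_2M_2$, so that $T(x,y)=(Z_1y,Z_2x)$ at the points under consideration. Let $u$ and $u'$ be the Perron vectors of $Z_1Z_2$ and $Z_2Z_1$. Then $Z_2u$ is proportional to $u'$, and $Z_1u'$ is proportional to $u$. Thus

$$T(u,\theta u')\ \text{ is proportional to }\ \big(u,\tfrac c\theta\,u'\big)\qquad(\theta\in\Theta),$$

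where $c$ is close to $23/22$. The value $\theta=\sqrt c\in\Theta$ gives a solution. The values $1.01$ and $c/1.01$ are distinct and lie in $\Theta$, so they give an orbit $\{C,C'\}$ of (2) with period two.

Let $r=d(C,C')/3$. By nonexpansiveness, an orbit starting within distance $r$ of $C$ alternates between the closed balls of radius $r$ around $C$ and $C'$. These are disjoint compact subsets of $\mathcal S_5$, so the orbit does not converge. ∎

We close with the resulting method.

> **Nonlinear spectral method for Wasserstein singular vectors**
>
> **Input:** Data $(A,B)$, regularization $\tau\ge0$, a metric $C_0$ with $\|C_0\|=1$, accuracy $\epsilon>0$.
>
> **If $\tau>0$:** Compute $\rho=\rho(L)$ and run (2) until $\rho^{2t}d(C_1,C_0)\le(1-\rho^2)\epsilon$. Since $d(C_0,C^\tau)\le d(C_1,C_0)/(1-\rho^2)$, the output $(C_t,D_t)$ is within $\epsilon$ of the unique solution.
>
> **If $\tau=0$:** Run (3) with any $\sigma>0$. The iterates converge linearly to a solution whenever one exists.
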